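# The Price of Not Knowing the Network: Sharp Error Growth in Linear Leader-Follower Tracking under Rate-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the tracking error of a leader-follower multi-agent system (MAS) must grow with the network when disturbances are bounded only in rate. The agents are $n$th-order integrators on a fixed undirected graph, whose grounded Laplacian has smallest eigenvalue $\lambda_1>0$. All followers run the same linear time-invariant protocol, which is chosen without knowledge of the graph and couples them diffusively through finitely many signals. For protocols of finite order, we prove that the best worst-case peak gain from disturbance rate to tracking error has exact order $\lambda_1^{-(n+2)/2}$ as $\lambda_1\to0$. By comparison, $\lambda_1^{-(n+1)/2}$ is attainable with bounded coefficients when $\lambda_1$ is known. For protocols with unlimited memory and a mild regularity property, a gain $O(g(\lambda_1)\lambda_1^{-(n+1)/2})$, with $g\ge1$ nonincreasing, is achievable if and only if $\int_0^1 d\lambda/(\lambda g(\lambda))<\infty$. The upper bounds need only relative measurements, relayed over a bounded number of hops. The lower bounds hold already on paths, even if the leader broadcasts its own disturbance.

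## 1. Introduction

In a leader-follower MAS, the followers must reproduce the motion of a leader that most of them cannot see. Their controller is often fixed before the network is known, so one design has to serve graphs of every size. The relevant size parameter is the smallest eigenvalue $\lambda_1$ of the grounded Laplacian, which is of order $N^{-2}$ on a path of $N$ followers.

Yan and Fang [1] considered disturbances that act on the leader as well as the followers and are bounded only in rate. Their distributed disturbance observers keep the error bounded without any tuning to the graph. Their bound is of order $\lambda_1^{-2}$ for single integrators, and is expressed through Lyapunov matrices for double integrators. Growth rates are also known for other specific controllers. A static symmetric platoon of double integrators has energy gain of order $N^3$ [2]. Standard consensus loops with three or more integrators lose stability as $\lambda_1\to0$ [3, 4]. Serial consensus [5, 6] avoids this instability, even on directed graphs, by factoring the closed loop into first-order stages. With integral action, its static gain for $n$th-order agents is of order $\lambda_1^{-(n+1)}$.

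Limits for whole classes of dynamic controllers are fewer. They concern the variance on tori under controllers with one local state [7], and amplification and sensitivity in single-loop strings [3, 8]. A related result in optimization is that oblivious first-order methods cannot accelerate without knowing the smallest curvature [9]. To our knowledge, the best error growth over controllers of arbitrary order, exchanging any finite number of signals, has not been determined.

This leads to our question: is the exponent 2 in [1] a feature of those particular observers, or is it forced on every linear design that does not know the graph? We answer it for identical, diffusively coupled, linear time-invariant (LTI) followers on undirected graphs.

- For finite-order protocols, the optimal exponent is $(n+2)/2$. On graphs of bounded weighted degree, the second-order design of [1] attains it, and the first-order design does not.
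- Knowing $\lambda_1$ permits the exponent $(n+1)/2$ with the same controller structure and bounded coefficients.
- Unlimited memory recovers most of this gap but never all of it. An excess factor $\log^{1+\epsilon}(e/\lambda_1)$ is achievable for every $\epsilon>0$, and $\log(e/\lambda_1)$ is not.

Section 2 collects preliminaries. Sections 3 and 4 treat finite-order and infinite-order protocols. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf 1$ for the vector of ones, $\mathrm i=\sqrt{-1}$, and $\mathbb C_+=\{\operatorname{Re}s>0\}$. Convolution on $[0,\infty)$ is denoted by $*$. A signal and its Laplace transform share a symbol. The positive constants $c,C$ may change from line to line and never depend on the graph.

### 2.2. Graph Theory

The followers $1,\dots,N$ interact with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Follower $i$ hears the leader, agent 0, with weight $b_i\ge0$. Put $H=L+\operatorname{diag}(b_i)$. Throughout, a *graph* is such a network in which every follower is joined to the leader by a path. Then $H$ is positive definite.

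By the Perron–Frobenius theorem, the smallest eigenvalue $\lambda_1$ of $H$ has a unit eigenvector $v\ge0$. Set $\chi=\mathbf 1^\top v/\sqrt N\in(0,1]$. A *standard path* is the graph $0-1-\cdots-N$ with a common edge weight $a\in[1/4,1]$.

**Lemma 1.** *Standard paths have $\chi\ge1/2$, and their values of $\lambda_1$ fill $(0,1]$.*

**Proof:** Here $v_i\propto\sin\frac{i\pi}{2N+1}$ and $\lambda_1=4a\sin^2\frac{\pi}{4N+2}$. Concavity gives $v_i\ge(i/N)v_N$, and $v_N\ge N^{-1/2}$, so $\chi\ge1/2$. For $N=1$ we have $\lambda_1=a$. Passing from $N$ to $N+1$ multiplies $\lambda_1$ by at least $9/25>1/4$, so consecutive ranges overlap. •

### 2.3. Complex Analysis

The next lemma is a standard consequence of the Herglotz representation and Fatou's theorem.

**Lemma 2** [10, Ch. I]. *A positive harmonic function $U$ on $\mathbb C_+$ has limits $U(\mathrm i\omega)=\lim_{\epsilon\downarrow0}U(\epsilon+\mathrm i\omega)$ for almost every $\omega$. For $0<\sigma\le1$,*
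$$\frac1\pi\int_{\mathbb R}\frac{\sigma\,U(\mathrm i\omega)}{\sigma^2+\omega^2}\,d\omega\le U(\sigma)\le\frac{U(1)}{\sigma}.$$

Both lower bounds rest on the following estimate. It is a localized, nonsharp relative of Bernstein's inequality for rational functions [11].

**Lemma 3.** *Let $\Phi$ be rational, with at most $\nu$ poles $s_j$ counted with multiplicity, none of them in $\varrho<|s|\le3\varrho$. If $|\Phi|\le M$ on the imaginary axis, then for every integer $k\ge0$,*
$$\left|\frac1{2\pi\mathrm i}\oint_{|s|=2\varrho}s^k\Phi(s)\,ds\right|\le5^\nu M(2\varrho)^k\sum_{|s_j|\le\varrho}|\operatorname{Re}s_j|.$$

**Proof:** Fix the left or the right half-plane, and multiply $\Phi$ by $(s-s_j)/(s+\bar s_j)$ for each pole in it. These factors have modulus one on the axis. The maximum principle therefore gives $|\Phi(s)|\le M\prod|s+\bar s_j|/|s-s_j|$ in that half-plane.

Let $\Delta_j$ be the open disc with center $s_j$ and radius $|\operatorname{Re}s_j|/2$. Outside $\Delta_j$,
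$$|s+\bar s_j|\le|s-s_j|+2|\operatorname{Re}s_j|\le5|s-s_j|.$$
Hence $|\Phi|\le5^\nu M$ outside all the discs. The discs with $|s_j|\le\varrho$ lie in $|s|\le3\varrho/2$, and the others lie in $|s|>3\varrho/2$. Deform the contour to the boundary of the union of the inner discs. Its length is at most $\pi\sum_{|s_j|\le\varrho}|\operatorname{Re}s_j|$, which proves the bound. •

### 2.4. Assumptions

The agents obey
$$x_i^{(n)}=u_i+f_i,\qquad i=0,1,\dots,N,\quad n\ge1.\tag{1}$$
Let $x,u,f$ collect the follower variables. Define $e=x-x_0\mathbf 1$ and $d=f-(u_0+f_0)\mathbf 1$, so that $e^{(n)}=u+d$.

**Assumption 1.** The signals $u_0,f_0,\dots,f_N$ are Lipschitz, and $\|\dot d\|\le q$. No magnitude bound is imposed.

**Assumption 2.** Each agent has an output $y_i\in\mathbb R^r$, with $r$ finite. Follower $i$ is coupled to the others only through
$$\zeta_i=\sum_ja_{ij}(y_j-y_i)+b_i(y_0-y_i).$$
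All followers use the same causal LTI controller, and $y_0$ is a causal LTI function of the leader's signals. These rules, called the *protocol*, do not depend on the graph.

A follower may feed back its own absolute state, and $y_i$ may contain observer states. The leader may broadcast its state, input and disturbance.

## 3. Finite-Order Leader-Follower Tracking

### 3.1. Problem Formulation

Lower bounds will use only the following *test experiment*: all initial states vanish, $u_0=f_1=\dots=f_N=0$, and $f_0(0)=0$. The *tracking gain* $\Gamma$ of a protocol on a graph is the least constant such that, in this experiment,
$$\sup_t\|e(t)\|\le\Gamma\,\operatorname*{ess\,sup}_t\|\dot f_0(t)\mathbf 1\|.$$
In the experiment, a protocol is described by three transfer matrices:
$$y_i=K(s)\zeta_i,\qquad x_i=P(s)\zeta_i,\qquad y_0=R(s)x_0.\tag{2}$$
It has *finite order* if $R$ is rational, possibly improper, and each controlled follower has the finite-dimensional form
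$$\dot\xi_i=A\xi_i+F\zeta_i,\qquad y_i=J\xi_i+D\zeta_i,\qquad x_i=h^\top\xi_i.$$
Put $F_\lambda=\lambda F(I+\lambda D)^{-1}$ and $A_\lambda=A-F_\lambda J$. The protocol *stabilizes* a graph if $A_\lambda$ is defined and Hurwitz for every eigenvalue $\lambda$ of $H$.

The objective is to make $\Gamma$ grow as slowly as possible when $\lambda_1\to0$. Define
$$S(s,\lambda)=1-\lambda P(s)\big(I+\lambda K(s)\big)^{-1}R(s),\qquad\gamma(\lambda)=\sup_{s\in\mathbb C_+}\frac{|S(s,\lambda)|}{|s|^{n+1}}.\tag{3}$$

**Lemma 4.** *On a stabilized graph, $\Gamma\ge\chi\gamma(\lambda_1)$. The peak gain from $\dot f_0$ to $\max_i|e_i|$ is at least $\gamma(\lambda_1)$.*

**Proof:** We have $\zeta=(H\otimes I)(\mathbf 1\otimes y_0-y)$. Let a tilde denote the average over followers with weights $v_i/\mathbf 1^\top v$. Then $\tilde\zeta=\lambda_1(y_0-\tilde y)$, and (2) gives $\tilde e=-S(s,\lambda_1)x_0$. The transfer function from $\dot f_0$ to $\tilde e$ is thus $-S(s,\lambda_1)/s^{n+1}$.

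The peak gain of a causal scalar convolution bounds its transfer function on $\mathbb C_+$. Both claims now follow from $|\tilde e|\le\|e\|/(\chi\sqrt N)$ and $|\tilde e|\le\max_i|e_i|$. •

### 3.2. Proposed Algorithm

Let $p=\lfloor n/2\rfloor+1$ and $m=2p-n\in\{1,2\}$. Define the numbers $\pi_k$ by $\prod_{j=1}^p(1+jX)=\sum_{k=0}^p\pi_kX^k$. Choose a positive measure $\mu$ on $(0,1]$ with total mass $\theta\in(0,1/8]$, and set
$$\kappa(s)=1+\int\frac{s}{s+\sigma}\,d\mu(\sigma),\qquad\beta(\lambda)=\int\frac{\lambda\sigma}{\lambda+\sigma^2}\,d\mu(\sigma).\tag{4}$$
The function $\beta$ is positive and increasing. We propose the controller
$$u=-\sum_{k=1}^p\pi_k\big(\kappa(s)H\big)^ke^{(n-2k)}.\tag{5}$$
Only the last term has a negative derivative order. There, $He^{(-m)}$ denotes the output of $m$ local integrators driven by $He$. The controller is implemented as
$$w_{p+1}=0,\qquad w_k=\kappa(s)\big[\pi_kHe^{(n-2k)}+Hw_{k+1}\big],\qquad u=-w_1,$$
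with the filters $\kappa$ initially at rest.

This satisfies Assumption 2 with $y_i=(x_i,\dots,x_i^{(n-1)},w_{2,i},\dots,w_{p,i})$, where the leader's $w$-components are zero. Only relative measurements are used, and $u_0$ need not be known. For $n\ge4$, signals are relayed over at most $p-1$ hops, so the feedthrough is nilpotent. For $n\le3$ no relaying is needed.

The closed loop has the characteristic function
$$\Pi(s,\lambda)=\sum_{k=0}^p\pi_k(\lambda\kappa)^ks^{2p-2k}=\prod_{j=1}^p\big(s^2+j\lambda\kappa(s)\big).\tag{6}$$

**Remark 1.** Prescribing a factored closed loop is the idea of serial consensus [5]. Here each factor is a damped wave equation on the graph. The wave speeds $\sqrt j$ are distinct, so the resonances add rather than multiply. The filter $\kappa$ is the generalized Maxwell model of viscoelasticity, and kernel estimates uniform in $\lambda$ for such equations were studied in [12]. •

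### 3.3. Stability Analysis

Let $\psi(t)=\int\sigma e^{-\sigma t}d\mu(\sigma)$, with Laplace transform $\hat\psi$. Then $\int\psi=\theta$ and $\kappa=1+\theta-\hat\psi$. Define the positive measure $\Psi=\sum_{k\ge0}(4\psi)^{*k}$, whose zeroth term is the unit mass at 0. Its total mass is at most 2.

**Lemma 5.** *For every $\lambda>0$, $\Pi(\cdot,\lambda)$ has no zero with $\operatorname{Re}s\ge0$. For $0\le k\le2p-1$, the inverse transform $E_k(\cdot,\lambda)$ of $s^k/\Pi$ satisfies*
$$|E_k(t,\lambda)|\le C_n\,\lambda^{(k+1)/2-p}\,\big(\Psi^{*p}*e^{-\beta(\lambda)(\cdot)/8}\big)(t),\tag{7}$$
*where $C_n$ depends only on $n$.*

**Proof:** Consider one factor $s^2+\lambda\kappa(s)$. On the disc $|s-\mathrm i\sqrt\lambda|\le\sqrt\lambda/2$ we have $|s/(s+\sigma)|\le3$, so $|\lambda(\kappa-1)|\le3\lambda/8$. On its boundary, $|s^2+\lambda|\ge3\lambda/4$. By Rouché's theorem the factor has a zero $z$ with
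$$\operatorname{Im}z\ge\tfrac12\sqrt\lambda,\qquad|z|\le\tfrac32\sqrt\lambda.$$
Take imaginary parts in $z^2+\lambda\kappa(z)=0$, and use $|z+\sigma|^2\le4(\lambda+\sigma^2)$. This gives
$$-\operatorname{Re}z=\frac\lambda2\int\frac{\sigma\,d\mu}{|z+\sigma|^2}\ge\frac{\beta(\lambda)}8.$$

The factor also vanishes at $\bar z$. Its second divided difference at $z,\bar z,s$ therefore yields
$$s^2+\lambda\kappa(s)=(s-z)(s-\bar z)\big(1-\hat\psi_\lambda(s)\big),\qquad\psi_\lambda(t)=\int\frac{\lambda\,\sigma e^{-\sigma t}}{|z+\sigma|^2}\,d\mu.$$
Since $|z+\sigma|\ge\operatorname{Im}z$, we have $0\le\psi_\lambda\le4\psi$. Hence $|\hat\psi_\lambda|\le1/2$ on $\operatorname{Re}s\ge0$, which proves the first claim.

By Neumann series, $1/(1-\hat\psi_\lambda)$ and $1/\kappa$ are transforms of positive measures dominated by $\Psi$. For $\epsilon\in\{0,1\}$, the inverse transform of $s^\epsilon/((s-z)(s-\bar z))$ is $\operatorname{Im}(z^\epsilon e^{zt})/\operatorname{Im}z$. Thus the inverse transform of $s^\epsilon/(s^2+\lambda\kappa)$ is bounded in modulus by
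$$3\lambda^{(\epsilon-1)/2}\,\Psi*e^{-\beta(\lambda)(\cdot)/8}.\tag{8}$$

Now write $k=2\alpha+\epsilon$ with $0\le\alpha\le p-1$. Partial fractions in $s^2$ give
$$\frac{s^k}{\Pi(s,\lambda)}=(\lambda\kappa)^{\alpha+1-p}\sum_{j=1}^p\frac{(-j)^\alpha}{\prod_{j'\ne j}(j'-j)}\cdot\frac{s^\epsilon}{s^2+j\lambda\kappa}.$$
Apply (8) with $j\lambda$ in place of $\lambda$. Since $\beta(j\lambda)\ge\beta(\lambda)$ and $\Psi^{*(p-\alpha)}\le\Psi^{*p}$, we obtain (7). •

**Theorem 1.** *Suppose Assumption 1 holds, and apply (5) on any graph, with any initial states of the agents and integrators. For $0\le l\le n-1$, the error $e^{(l)}$ is bounded, and*
$$\limsup_{t\to\infty}\|e^{(l)}(t)\|\le\frac{C_n\,q}{\lambda_1^{(n-l)/2}\beta(\lambda_1)},\qquad\Gamma\le\frac{C_n}{\lambda_1^{n/2}\beta(\lambda_1)},\tag{9}$$
*where $C_n$ depends only on $n$. If $\mu$ is a point mass, the protocol has finite order and stabilizes every graph.*

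**Proof:** Let $H\eta$ be the output of the local integrators, so that $\eta^{(m)}=e$. Equations (1) and (5) give
$$\eta^{(2p)}+\sum_{k=1}^p\pi_k(\kappa H)^k\eta^{(2p-2k)}=d.$$
Diagonalize $H$ orthogonally, write each mode in companion form, and take Laplace transforms. By Cramer's rule, the initial states and $d(0)$ contribute to $e^{(l)}=\eta^{(m+l)}$ a finite combination of terms $\kappa^js^k/\Pi$, with $j\ge0$ and $0\le k\le2p-1$. Their inverse transforms are bounded and tend to zero, by (7) and dominated convergence. These terms are absent in the test experiment.

The remaining part of $e^{(l)}$ is $E_{m+l-1}(\cdot,H)*\dot d$. The right side of (7) is nonincreasing in $\lambda$, so
$$\int_0^\infty\|E_{m+l-1}(t,H)\|\,dt\le C_n\lambda_1^{(l-n)/2}\,\frac{8\cdot2^p}{\beta(\lambda_1)}.$$
This proves (9).

If $\mu$ is concentrated at $\sigma_0$, each filter has one state. Eliminating these states shows that an eigenvalue of $A_\lambda$ is either $-\sigma_0$ or a zero of $\Pi(\cdot,\lambda)$. By Lemma 5, $A_\lambda$ is Hurwitz. •

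Placing mass $1/8$ at $\sigma=1$ gives $\beta(\lambda)=\lambda/(8(1+\lambda))$. This graph-independent protocol satisfies
$$\Gamma\le C\lambda_1^{-(n+2)/2}\qquad(\lambda_1\le1).\tag{10}$$
If $\lambda_1\le1$ is known, the same mass can be placed at $\sqrt{\lambda_1}$. All coefficients remain bounded, and $\beta(\lambda_1)=\sqrt{\lambda_1}/16$, so
$$\Gamma\le C\lambda_1^{-(n+1)/2}.\tag{11}$$

### 3.4. Optimality Analysis

No graph-independent protocol of finite order improves on (10).

**Theorem 2.** *For each finite-order protocol satisfying Assumption 2, there are $c,\lambda_0>0$ such that, on every graph that it stabilizes with $\lambda_1\le\lambda_0$,*
$$\Gamma\ge c\,\chi\,\lambda_1^{-(n+2)/2}.$$
*On each such graph, some leader disturbance with $|\dot f_0|\le1$ produces $\sup_t\max_i|e_i(t)|\ge c\lambda_1^{-(n+2)/2}$.*

**Proof:** Choose $\rho>0$ such that $0<|s|\le4\rho$ contains no eigenvalue of $A$ and no pole of $R$. For small complex $\lambda$, the matrix $A_\lambda$ is analytic in $\lambda$ and has no eigenvalue in $\rho\le|s|\le3\rho$. Let $s_j$ be its eigenvalues in $|s|<\rho$. For $k=1,2$, the sum
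$$\sum_js_j^k=\frac1{2\pi\mathrm i}\oint_{|s|=2\rho}s^k\operatorname{tr}(sI-A_\lambda)^{-1}ds$$
is analytic in $\lambda$ and vanishes at $\lambda=0$. It is therefore $O(\lambda)$.

Take $\lambda=\lambda_1$. By stability, all $\operatorname{Re}s_j$ are negative, so
$$\sum_j|\operatorname{Re}s_j|\le C\lambda,\qquad\sum_j|s_j|^2=2\sum_j(\operatorname{Re}s_j)^2-\operatorname{Re}\sum_js_j^2\le C\lambda.\tag{12}$$
Thus $|s_j|\le\varrho:=\sqrt{C\lambda}$, and $\varrho<\rho$ if $\lambda_0$ is small.

We may assume $\gamma(\lambda)<\infty$. The function $\Phi=S(\cdot,\lambda)/s^{n+1}$ is then bounded by $\gamma(\lambda)$ on the imaginary axis, and in particular has no pole at 0. Since
$$S(s,\lambda)=1-h^\top(sI-A_\lambda)^{-1}F_\lambda R(s),$$
its poles are eigenvalues of $A_\lambda$ or nonzero poles of $R$. Their number is bounded independently of $\lambda$, and none lies in $\varrho<|s|\le3\rho$.

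Moreover, $F_\lambda=O(\lambda)$ gives $S=1+O(\lambda)$ uniformly on $|s|=2\rho$. Hence
$$\frac1{2\pi\mathrm i}\oint_{|s|=2\varrho}s^n\Phi\,ds=\frac1{2\pi\mathrm i}\oint_{|s|=2\rho}\frac{S}{s}\,ds=1+O(\lambda).$$
For small $\lambda_0$, Lemma 3 and (12) yield
$$\tfrac12\le C\gamma(\lambda)\,\lambda^{n/2}\cdot\lambda.$$
Lemma 4 completes the proof. •

Since $\chi\ge1/2$ on standard paths, the optimal exponent is exactly $(n+2)/2$. The cause is visible in (12). Slow modes can oscillate at frequency $\sqrt{\lambda_1}$, but their total damping is only $O(\lambda_1)$.

**Corollary 1.** *Fix $\Lambda$ and the control gain $k_0>0$. On graphs with $\|H\|\le\Lambda$, both designs of [1] satisfy*
$$\chi/(k_0\lambda_1^2)\le\Gamma\le C\lambda_1^{-2}.$$
*Thus the second-order design attains the optimal finite-order exponent. The first-order design exceeds it by $1/2$.*

**Proof:** In the test experiment, the signum observer of [1] stays at zero, and the local observers have zero error. The error equations derived there give the following modal transfer functions from $-\dot f_0\mathbf 1$ to $e$:
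$$G_1=\frac1{(s+\lambda)(s+k_0\lambda)},\qquad G_2=\frac{s+1+\lambda}{(s^2+\lambda s+\lambda)(s^2+s+k_0\lambda)}.$$
Their values at $s=0$ give the lower bounds, by Lemma 4. The impulse response of $G_1$ is nonnegative, decreases with $\lambda$, and has integral $1/(k_0\lambda^2)$. This gives the first upper bound.

For small $\lambda$, the denominator of $G_2$ has the simple zeros
$$-\tfrac\lambda2\pm\mathrm i\sqrt{\lambda-\lambda^2/4},\qquad-k_0\lambda(1+o(1)),\qquad-1+o(1).$$
At the complex pair, both $2s+\lambda$ and $s^2+s+k_0\lambda$ have modulus of order $\sqrt\lambda$. At the third zero, $s^2+\lambda s+\lambda\sim\lambda$. All four residues are therefore $O(1/\lambda)$, and the impulse response is bounded by $C\lambda^{-1}e^{-c\lambda t}$.

By stability and compactness, this bound extends to $0<\lambda\le\Lambda$. It decreases with $\lambda$, so integrating it at $\lambda_1$ gives the second upper bound. •

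**Remark 2.** The worst-case exponent does not improve if the leader's neighbor has a different finite-order controller, with $D=0$ for both controllers. Take the complete follower graph with weights $\epsilon=1/(N-1)$, with $b_1=1$ and all other $b_i=0$. Followers $2,\dots,N$ move together, with $\zeta_1=y_0+y_2-2y_1$ and $\zeta_2=\epsilon(y_1-y_2)$. This system is analytic in $\epsilon$, and $x_2=0$ when $\epsilon=0$. The proof of Theorem 2 applies with parameter $\epsilon$ and output $x_2$, and $\lambda_1\sim\epsilon/2$. We make no such claim for paths, where a special boundary controller can absorb waves [13]. •

## 4. Infinite-Order Leader-Follower Tracking

We now allow irrational transfer matrices in (2), as produced by delays, fractional filters or distributed memory.

**Assumption 3.** The matrices $K,P,R$ are holomorphic on $\mathbb C_+$. For almost every $\omega$, their values at $\epsilon+\mathrm i\omega$ have finite limits as $\epsilon\downarrow0$.

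In this section, *stabilizing* a graph means only that $I+\lambda K(s)$ is invertible on $\mathbb C_+$ for every eigenvalue $\lambda$ of $H$. Lemma 4 remains valid with the same proof. This weak notion strengthens the impossibility result, while the controller that we construct has all the properties in (9).

**Theorem 3.** *Let $g:(0,1]\to[1,\infty)$ be nonincreasing. For protocols satisfying Assumptions 2 and 3, the following are equivalent.*

*(i) The integral $\displaystyle\int_0^1\frac{d\lambda}{\lambda g(\lambda)}$ is finite.*

*(ii) Some protocol stabilizes every graph and, whenever $\lambda_1\le1$, satisfies*
$$\Gamma\le C\,g(\lambda_1)\,\lambda_1^{-(n+1)/2}.\tag{13}$$

*(iii) Some protocol stabilizes every standard path and satisfies (13) on those paths.*

**Proof:** Clearly (ii) implies (iii). Part a) proves that (i) implies (ii), and Parts b)–d) prove that (iii) implies (i). The idea of the latter is that stability allows only a finite total amount of damping, while (13) requires a definite amount in each octave of frequency.

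*Part a): Construction.* Use (5) with $d\mu=c\,d\sigma/(\sigma g(\sigma^2))$ on $(0,1]$. By (i), we can choose $c$ so that the total mass is $1/8$. The entries of $K$ and $P$ are polynomials in $\kappa$ and $1/s$, and $R$ is polynomial, so Assumption 3 holds. Eliminating the $w_k$ shows that $I+\lambda K$ can be singular in $\mathbb C_+$ only at a zero of $\Pi$. Lemma 5 excludes such zeros.

For $\lambda\le1/4$, restrict the integral defining $\beta$ to $[\sqrt\lambda,2\sqrt\lambda]$, where $g(\sigma^2)\le g(\lambda)$. This gives $\beta(\lambda)\ge c\sqrt\lambda/g(\lambda)$. Monotonicity of $\beta$ extends the bound to $\lambda\le1$. Now (9) gives (13).

*Part b): The total damping is finite.* Assume (iii). By Lemmas 1 and 4, for every $\lambda\in(0,1]$ the matrix $I+\lambda K(s)$ is invertible on $\mathbb C_+$, and
$$\gamma(\lambda)\le Cg(\lambda)\lambda^{-(n+1)/2}.\tag{14}$$
Taking $\lambda=1/(1+\ell^2)$ with $\ell$ real shows that $-\ell^2$ is never an eigenvalue of $I+K(s)$. The principal square root $(I+K(s))^{1/2}$ is therefore holomorphic on $\mathbb C_+$, and its eigenvalues $z_1(s),\dots,z_r(s)$ lie in $\mathbb C_+$. For every holomorphic $\varphi:\mathbb C_+\to\mathbb C_+$, the function
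$$U_\varphi(s)=\operatorname{Re}\operatorname{tr}\varphi\big((I+K(s))^{1/2}\big)=\sum_j\operatorname{Re}\varphi(z_j(s))$$
is positive and harmonic.

On the boundary, let $z_j(\mathrm i\omega)$ be square roots, with nonnegative real parts, of the eigenvalues of $I+K(\mathrm i\omega)$. Their real parts and moduli are the limits of those in the interior, up to ordering. Lemma 2 with $\varphi(z)=z$ and $\sigma=1$ gives
$$\int_0^1W(\omega)\,d\omega<\infty,\qquad W(\omega):=\sum_j\operatorname{Re}z_j(\mathrm i\omega).\tag{15}$$

*Part c): The size of the $z_j$.* Let $0<\sigma\le1/2$. With $\varphi(z)=z$, Lemma 2 gives $\operatorname{Re}z_j(\sigma)\le C/\sigma$.

With $\varphi(z)=1/(z-\mathrm i\ell)$, we have $U_\varphi(1)\le C/(1+\ell^2)$ uniformly in $\ell\in\mathbb R$. Choosing $\ell=\operatorname{Im}z_j(\sigma)$ gives
$$\frac1{\operatorname{Re}z_j(\sigma)}\le U_\varphi(\sigma)\le\frac C{\sigma(1+\ell^2)}.$$
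Hence $\ell^2\le C/\sigma^2$, and so $|z_j(\sigma)|\le C/\sigma$.

Finally take $\varphi(z)=\sqrt z$, for which $|z|^{1/2}\le\sqrt2\operatorname{Re}\varphi(z)$. The Poisson kernel in Lemma 2 is at least $1/(5\pi\sigma)$ on $[\sigma,2\sigma]$, so
$$\frac1\sigma\int_\sigma^{2\sigma}\max_j|z_j(\mathrm i\omega)|^{1/2}\,d\omega\le CU_\varphi(\sigma)\le C\sigma^{-1/2}.$$
By Markov's inequality, there is $M\ge1$, independent of $\sigma$, with the following property. On a set $\Omega_\sigma\subset[\sigma,2\sigma]$ of measure at least $\sigma/2$, the limits in Assumption 3 exist and
$$\max_j|z_j(\mathrm i\omega)|\le T:=M/\sigma.\tag{16}$$

*Part d): The damping required in one octave.* Fix $\omega\in\Omega_\sigma$, write $z_j=z_j(\mathrm i\omega)$, and define
$$Q(\tau)=1-P(\mathrm i\omega)\big[(1-\tau^2)I+K(\mathrm i\omega)\big]^{-1}R(\mathrm i\omega).$$
This is a polynomial of degree $2r$ divided by $\prod_j(\tau^2-z_j^2)$, and $Q(\infty)=1$. For all but finitely many real $\ell$,
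$$Q(\mathrm i\ell)=\lim_{\epsilon\downarrow0}S\big(\epsilon+\mathrm i\omega,\,1/(1+\ell^2)\big).$$

Put $g_\sigma=g(1/(17T^2))$. For $|\ell|\le4T$ we have $1+\ell^2\le17T^2$ and $\omega T\le2M$. Then (3) and (14) give
$$|Q(\mathrm i\ell)|\le Cg_\sigma\,\omega^{n+1}(1+\ell^2)^{(n+1)/2}\le Cg_\sigma\,\sigma\sqrt{1+\ell^2}.\tag{17}$$
The exceptional points in this range are thus removable singularities.

We next extend the final bound in (17) to all real $\ell$. With $t=T/\ell$, the expression
$$Q(\mathrm i\ell)\prod_j\big(1+t^2z_j^2/T^2\big)$$
is a polynomial in $t$ of degree at most $2r$. By (16), the product over $j$ has modulus between $(3/4)^r$ and $(5/4)^r$ for $|t|\le1/2$. By (17), the polynomial is bounded by $Cg_\sigma$ on $[1/4,1/2]$. All norms on polynomials of degree at most $2r$ are equivalent, so it is also bounded by $Cg_\sigma$ on $[-1/2,1/2]$. Consequently,
$$|Q(\mathrm i\ell)|\le Cg_\sigma\le Cg_\sigma\sigma|\ell|\qquad(|\ell|\ge2T).$$

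It follows that $\Phi(\tau)=Q(\tau)/(\tau+1)$ is bounded by $Cg_\sigma\sigma$ on the whole imaginary axis. Its poles are among $-1$ and $\pm z_j$, all of modulus at most $T$. Since $\tau\Phi(\tau)\to1$ at infinity, its residues sum to one. Lemma 3 with $k=0$ and $\varrho=T$ gives
$$1\le Cg_\sigma\,\sigma\,\big(1+2W(\omega)\big).$$
Integrating over $\Omega_\sigma$, we obtain
$$\frac1{g\big(\sigma^2/(17M^2)\big)}\le C\int_\sigma^{2\sigma}\big(1+2W(\omega)\big)\,d\omega.$$
Sum over $\sigma=2^{-k}$, $k\ge1$. By (15), the series $\sum_k1/g\big(4^{-k}/(17M^2)\big)$ converges. Since $g$ is monotone, this is equivalent to (i). •

In particular, no protocol in this class matches the tuned bound (11) on all graphs, even up to a factor $\log(e/\lambda_1)$. Any higher power of that logarithm is achievable.

## 5. Numerical Study

The following values come from closed-form expressions rather than simulation. On a path with unit weights, $\lambda_1\sim\pi^2/(4N^2)$, and the tracking gains grow as follows.

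| Design | $n=1$ | $n=2$ | General $n$ |
|---|---|---|---|
| Serial consensus with integral action | $\Theta(N^4)$ | $\Theta(N^6)$ | $\Theta(N^{2n+2})$ |
| Observers of [1] | $\Theta(N^4)$ | $\Theta(N^4)$ | not treated |
| Best finite order | $\Theta(N^3)$ | $\Theta(N^4)$ | $\Theta(N^{n+2})$ |
| Unlimited memory | $O(N^2\log^{1+\epsilon}N)$ | $O(N^3\log^{1+\epsilon}N)$ | $O(N^{n+1}\log^{1+\epsilon}N)$ |
| Controller (5) tuned to $\lambda_1$ | $O(N^2)$ | $O(N^3)$ | $O(N^{n+1})$ |

To see where the finite-order loss occurs, take $n=1$ and the protocol in (10). Its modal transfer function from disturbance rate to error is
$$G(s)=\frac{s+1}{s^3+s^2+\frac98\lambda s+\lambda},\qquad G(0)=\frac1\lambda,\qquad|G(\mathrm i\sqrt\lambda)|=\frac{8\sqrt{1+\lambda}}{\lambda^{3/2}}.$$
For $N=100$ we have $\lambda_1\approx2.44\times10^{-4}$. The gain for a ramp disturbance is about $4.1\times10^3$, while the gain at frequency $\sqrt{\lambda_1}$ is about $2.1\times10^6$. A ramp test alone would therefore miss the limitation in Theorem 2. For comparison, the first-order design of [1] with $k_0=1$ has modal gain about $1.7\times10^7$.

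## 6. Conclusion

We have determined the best growth of the tracking error under rate-bounded disturbances for identical, graph-independent LTI followers that are diffusively coupled on undirected graphs. Finite-order protocols have the optimal exponent $(n+2)/2$. With unlimited memory and finitely many exchanged signals, the achievable monotone excess factors over $\lambda_1^{-(n+1)/2}$ are exactly those that pass an integral test. One family of controllers attains both limits.

The lower bounds do not cover nonlinear, adaptive or time-varying protocols, and the upper bounds use the symmetry of $H$. The corresponding limits for those protocols and for directed graphs are left for future work.
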